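# Continuous Expansion Moves and Multi-Phase Mean Curvature Flow: Unconditional Convergence to Brakke Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

The continuous α-expansion move is a convex problem, but for static multi-class segmentation it is only guaranteed to reach twice the optimal energy. We show that it can nevertheless be used to recover the exact gradient flow of the Potts energy, that is, multi-phase mean curvature flow.

We work on a flat torus of any dimension $d\ge2$, with any number of labels and equal surface tensions. First, we give a scheme in which a time step consists of one linear equation and one continuous cut per label. For every initial labeling of finite perimeter, it converges along subsequences, for all times, to an integral Brakke flow that transports the phases by its mean curvature. Second, we prove the same for the classical minimizing movement scheme of Almgren–Taylor–Wang and Luckhaus–Sturzenhecker for partitions, provided the initial boundaries have zero volume. Neither result assumes convergence of the energies or regularity of the flow.

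## 1. Introduction

Olsson, Byröd, Overgaard and Kahl [19] showed that the α-expansion move of [6] has a continuous version, which can be solved by convex optimization and thresholding. They also carried over the factor 2 bound for its local minima. The reason to work in the continuum is to get the geometry right, so it is natural to ask whether these moves can reproduce a geometric law exactly.

For two labels, repeated cuts compute motion by mean curvature [7, 10]. With three or more labels there is no comparison principle, and the implicit time step is itself a non-convex Potts problem. This paper treats that case. The main contributions are:

- **A convergent scheme with convex steps.** We alternate a regularized gradient step with a single expansion move. Every limit is a multi-phase Brakke flow, through all singularities and changes of topology (Theorem 5.1). The key is a compactness theorem for labelings that no expansion can improve by much (Theorem 3.1).

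- **Minimizing movements are Brakke flows.** If each time step is instead a global minimizer of the Potts energy with the usual distance data term, then every limit is again a multi-phase Brakke flow (Theorem 6.1). Here the initial boundaries are assumed to have zero volume.

Both results are for equal surface tensions on a flat torus, and limits are taken along subsequences.

The minimizing movement scheme was introduced in [3, 17] and extended to partitions in [9, 5]. Luckhaus and Sturzenhecker [17] identified the two-phase limit as a weak solution under the hypothesis that no perimeter is lost in the limit. This hypothesis has been verified for mean convex sets [11]. The multi-phase convergence theorems for thresholding [14] and for the vectorial Allen–Cahn equation [16] assume it as well. For two phases there are unconditional results for the Allen–Cahn equation [12], and for minimizing movements with a different dissipation and a different notion of solution [15]. To our knowledge, Theorem 6.1 is new even for two labels.

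The work closest to Theorem 5.1 is that of Kim and Tonegawa [13] and Stuvard and Tonegawa [21], who proved existence of solutions of the kind considered here. Building on Brakke [8], they alternate a smoothed curvature step with an area-reducing step, and we take this alternation from them. Their area-reducing step selects a nearly optimal Lipschitz deformation, which is a non-convex problem. We show that one expansion move can replace it. As far as we know, this is the first scheme with convex steps that converges unconditionally for three or more phases.

## 2. Labelings, Cuts and Flows

Let $\Omega$ be a flat torus of dimension $d\ge2$. A *labeling* is a map $l:\Omega\to\{1,\dots,k\}$ whose classes $S_\alpha=\{l=\alpha\}$ have finite perimeter. We write $\chi_\alpha$ for the indicator function of $S_\alpha$ and $\nu_\alpha$ for its outer normal. The interface $\Sigma_l$ is the union of the reduced boundaries. Its area measure and the Potts energy are

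$$\mu_l=\tfrac12\sum_\alpha|\nabla\chi_\alpha|,\qquad P(l)=\mu_l(\Omega).$$

Exactly two labels meet at $\mu_l$-almost every point. Let $V_l$ be the multiplicity one varifold of $\Sigma_l$, with first variation $\delta l(X)=\int\operatorname{div}_\Sigma X\,d\mu_l$. We refer to [4, 20] for standard facts about perimeters and varifolds.

We write $\mu(\varphi)=\int\varphi\,d\mu$, $\nabla^\perp\varphi$ for the normal part of $\nabla\varphi$, and $|l\ne l'|$ for the volume on which two labelings differ. The function $\omega_s$ is a standard radial mollifier of radius $s$. Positive constants $C,c$ may depend on $\Omega$, $k$, a bound for $P$, and fixed test functions.

For a vector field $a$ with $\|a\|_{C^1}\le1/2$, put $l^a=l\circ(\mathrm{id}+a)^{-1}$. The area formula gives, for smooth $\varphi$,

$$\mu_{l^a}(\varphi)=\mu_l(\varphi)+\delta l(\varphi a)+\int\nabla^\perp\varphi\cdot a\,d\mu_l+O(\|a\|_{C^1}^2).\tag{1}$$

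### 2.1. Thresholding

An *α-expansion* of $l$ is a labeling $l'$ with $l'(x)\in\{l(x),\alpha\}$ for all $x$. Encode it by the indicator $u$ of $\{l'\neq\alpha\}$. Then $P(l')+\Lambda|l'\ne l|$ equals

$$\tfrac12\int|\nabla u|+\tfrac12\sum_{\beta\ne\alpha}\int|\nabla(\chi_\beta u)|+\Lambda\int_{\Omega\setminus S_\alpha}(1-u)\,dx.\tag{2}$$

This functional is convex on $\{0\le u\le1-\chi_\alpha\}$. By the coarea formula, almost every threshold of a minimizer is an optimal expansion [19, Section 5].

We also use thresholds to glue labelings. Let $\varphi:\Omega\to[0,1]$ be smooth, and let $l_s$ equal $l'$ on $\{\varphi>s\}$ and $l$ elsewhere. For almost every $s$, the new interface is $\{\varphi=s\}\cap\{l\ne l'\}$. Hence

$$\int_0^1P(l_s)\,ds=\mu_{l'}(\varphi)+\mu_l(1-\varphi)+\int_{\{l\ne l'\}}|\nabla\varphi|\,dx.\tag{3}$$

### 2.2. Weak Solutions

The following notion is modeled on [21].

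**Definition 2.1.** A *multi-phase Brakke flow* starting from $l_0$ is a family of labelings $l_t$ and measures $\mu_t$, $t\ge0$, with these properties.

1. $\mu_0=\mu_{l_0}$, $\mu_{l_t}\le\mu_t$, and $|l_t\ne l_s|\le C|t-s|^{1/2}$.
2. For almost every $t$, $\mu_t$ is the weight of an integral varifold with first variation $-H\mu_t$, and $\int_0^\infty\!\int|H|^2d\mu_t\,dt<\infty$.
3. For all $0\le t_1<t_2$ and all nonnegative $\varphi\in C^1(\Omega\times[t_1,t_2])$,
$$\mu_t(\varphi(\cdot,t))\Big|_{t_1}^{t_2}\le\int_{t_1}^{t_2}\!\!\int\big(-\varphi|H|^2+\nabla\varphi\cdot H+\partial_t\varphi\big)\,d\mu_t\,dt.\tag{4}$$
4. Each $\chi_\alpha$ is locally BV in space-time, and $\partial_t\chi_\alpha+H\cdot\nabla\chi_\alpha=0$.

Property 4 says that every phase boundary moves with velocity $H$. It rules out the sudden disappearance of phase boundaries, which (4) alone would permit.

## 3. Stability Under Expansions

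Call $l$ *$(r,\eta)$-stable* if

$$P(l)\le P(l')+|l\ne l'|/r+\eta$$

for every expansion $l'$ that changes $l$ only inside a ball of radius $8r$. All radii are small compared with $\Omega$. Stability is preserved when $r$ is decreased.

Allard's compactness theorem for integral varifolds [1] requires control of the first variation at all scales. In this section we show that stability can replace this control at small scales.

**Theorem 3.1 (Compactness).** *Let $l_j$ be $(r_j,\eta_j)$-stable, with $P(l_j)$ bounded, $r_j\to0$ and $\eta_j/r_j^d\to0$. Suppose that $\varepsilon_j/r_j\to0$ and that, for all continuous $Y$,*

$$|\delta l_j(\omega_{\varepsilon_j}*Y)|\le C\|Y\|_\infty\tag{5}$$

*with $C$ independent of $j$ and $Y$. Then every limit of the varifolds $V_{l_j}$ is integral.*

Two lemmas are needed first. Expanding $\alpha$ over a Lipschitz open set $U$ in a ball of radius $8r$ gives

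$$\mu_l(\overline U)\le\mathcal H^{d-1}(\partial U\cap\{l\ne\alpha\})+|U\setminus S_\alpha|/r+\eta,\tag{6}$$

where $l$ is evaluated on $\partial U$ by its outer trace.

Let $\rho\le4r$, and average (6) over concentric balls with radii in $(\rho,2\rho)$. This gives $\mu_l(B_\rho)\le5|B_{2\rho}\setminus S_\alpha|/\rho+\eta$. If $\alpha$ is the most frequent label in $B_{2\rho}$, the relative isoperimetric inequality yields

$$\mu_l(B_\rho)\le C\min\Big\{\rho^{d-1},\ \mu_l(B_{2\rho}),\ \rho^{-1}\mu_l(B_{2\rho})^{\frac d{d-1}}\Big\}+\eta.\tag{7}$$

**Lemma 3.2 (No loss of area).** *Let $l_j$ be $(r_j,\eta_j)$-stable, with $r_j\to0$ and $\eta_j/r_j^{d-1}\to0$, and let $x_j\in\Omega$. Along a subsequence, the blow-ups $l_j(x_j+r_j\,\cdot)$ converge in $L^1_{loc}(\mathbf R^d)$ to a labeling $l$, and the perimeter measure of each class converges weakly to that of the limit class.*

*Proof.* By (7), we may assume that the blow-ups converge to $l$ and that their area measures converge to some $\mu\ge\mu_l$. In the limit,

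$$\mu(B_\rho(x))\le5\min_\alpha|B_{2\rho}(x)\setminus S_\alpha|/\rho\le C\mu_l(B_{2\rho}(x)).$$

Divide by $\rho^d$, integrate against a test function of $x$, and let $\rho\to0$. This shows that $\mu\le C\mu_l$.

Now take a point at which $l$ blows up to two half-spaces, with $\alpha$ below, and at which $\mu_l$ blows up to their common plane. Apply (6) to the cylinders $B^{d-1}_\rho\times(-s\rho,\theta\rho)$, average over $s\in(\theta,2\theta)$, and let $j\to\infty$. The top contributes at most $|B^{d-1}_\rho|$ and the side at most $C\theta\rho^{d-1}$. The bottom and the volume term contribute $o(\rho^{d-1})$.

Since $\mu\le C\mu_l$, the part of $B_\rho$ at distance at least $\theta\rho$ from the plane has $\mu$-measure $o(\rho^{d-1})$. Letting $\rho\to0$ and then $\theta\to0$ gives $d\mu/d\mu_l\le1$, so $\mu=\mu_l$. Each perimeter measure is lower semicontinuous and their sum converges, so each of them converges. ∎

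**Lemma 3.3 (Flatness).** *Let $l_j$ be $(r_j,\eta_j)$-stable, with $P(l_j)$ bounded, $r_j\to0$ and $\eta_j/r_j^d\to0$.*

*(a) For $\theta>0$, the set $\{x:\mu_{l_j}(B_{5r_j}(x))\le\theta r_j^{d-1}\}$ has $\mu_{l_j}$-measure at most $C\theta^{1/(d-1)}+o(1)$.*

*(b) If $s_j/r_j\to0$, there are smooth fields $n_\alpha^j$ with $|n^j_\alpha|\le1$ and $|\nabla n^j_\alpha|\le C/s_j$ such that $\int|\nu^j_\alpha-n^j_\alpha|\,d|\nabla\chi^j_\alpha|\to0$.*

*Proof.* We drop the index $j$. Cover $\Omega$ by $O(r^{-d})$ balls $B_r(x_i)$ whose fourfold dilates have bounded overlap. Call $i$ *light* if $\mu_l(B_{4r}(x_i))\le\theta r^{d-1}$. By (7),

$$\sum_{i\text{ light}}\mu_l(B_{2r}(x_i))\le C\theta^{1/(d-1)}+C\eta r^{-d}.\tag{8}$$

This proves (a).

For (b), put $v=\omega_s*\chi_\alpha$ and consider the nonnegative function $\omega_s*|\nabla\chi_\alpha|-|\nabla v|$. Its integral over the light balls is bounded by (8). There are at most $C/(\theta r^{d-1})$ other balls.

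On each of these, the integral is $o(r^{d-1})$, uniformly in the ball. Indeed, blow up along any sequence of centers. By Lemma 3.2, the first term converges weakly to the perimeter measure of the limit set. Meanwhile $v$ converges to the indicator of that set, and total variation is lower semicontinuous.

As $\theta$ is arbitrary, $\int|\nabla\chi_\alpha|-\int|\nabla v|\to0$. Set $n_\alpha=-\omega_s*(\nabla v/|\nabla v|)$, with $0/0=0$. Then $\int\nu_\alpha\cdot n_\alpha\,d|\nabla\chi_\alpha|=\int|\nabla v|$. The claim follows from $|\nu_\alpha-n_\alpha|^2\le2(1-\nu_\alpha\cdot n_\alpha)$. ∎

**Proof of Theorem 3.1.** Suppose that $V_{l_j}\to V$, and let $\mu$ be the weight of $V$.

STEP I. We show that $V$ is rectifiable. Let $\bar V_j$ be the average of the translates of $V_{l_j}$ with weight $\omega_{\varepsilon_j}$. Write $\bar\mu_j$ for its weight measure and $\sigma_j=\|\delta\bar V_j\|$. Then $\bar V_j\to V$, and $\sigma_j(\Omega)\le C$ by (5). We may assume that $\sigma_j\to\sigma$ weakly.

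Let $Z_j$ be the set of $x$ such that $\bar\mu_j(B_{6r_j}(x))\ge\theta r_j^{d-1}$, and $\sigma_j(B_\rho(x))\le K\bar\mu_j(B_\rho(x))$ for all $\rho$ below a fixed radius. Lemma 3.3(a) and the Besicovitch covering theorem give

$$\bar\mu_j(\Omega\setminus Z_j)\le C\theta^{1/(d-1)}+C/K+o(1).$$

For $x\in Z_j$, the monotonicity formula says that $e^{K\rho}\rho^{1-d}\bar\mu_j(B_\rho(x))$ is nondecreasing. So $\mu$ has positive lower $(d-1)$-density at every limit point of a sequence $x_j\in Z_j$. The remaining points form an open set of $\mu$-measure at most $C\theta^{1/(d-1)}+C/K$.

Hence the density is positive $\mu$-almost everywhere. Since $V$ has bounded first variation, Allard's rectifiability theorem [1] applies.

STEP II. We remove the mollifier from (5). For smooth $Y$, put $Z=Y-\omega_{\varepsilon_j}*Y$. Then $|Z|\le\varepsilon_j\|\nabla Y\|_\infty$ and $|\nabla Z|\le2\|\nabla Y\|_\infty$. Take $n=n_\alpha^j$ from Lemma 3.3(b), with $s_j=\sqrt{\varepsilon_jr_j}$. The field

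$$W=n\operatorname{div}Z-(n\cdot\nabla)Z+(Z\cdot\nabla)n-Z\operatorname{div}n$$

is the divergence of an antisymmetric matrix, so its flux through the boundary of $S_\alpha$ is zero. On that boundary,

$$|W\cdot\nu_\alpha-\operatorname{div}_\Sigma Z|\le C|n-\nu_\alpha||\nabla Z|+C|Z||\nabla n|.$$

Integrating and summing over $\alpha$ gives $|\delta l_j(Z)|\le o(1)\|\nabla Y\|_\infty$, uniformly in $Y$. Therefore

$$|\delta l_j(Y)|\le\int|Y|\,d\sigma_j+o(1)\|\nabla Y\|_\infty.\tag{9}$$

STEP III. We prove integrality by Allard's strong constancy argument [2]. At $\mu$-almost every point, $V$ has a tangent plane $\Pi$ with some multiplicity $\vartheta$, and $\sigma(B_\rho)=O(\rho^{d-1})$. Fix such a point. By (9), a diagonal sequence of blow-ups $\Sigma_i$ of the interfaces converges as varifolds to $\vartheta\Pi$, and its first variations are locally bounded by $o(1)\|Y\|_{C^1}$.

For $y$ in the unit disc of $\Pi$, let $N_i(y)$ count the points of $\Sigma_i$ on the normal segment $\{y\}\times(-1,1)$. By the area formula, $N_i\to\vartheta$ in distributions.

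Test the first variation with a compactly supported field $\xi(y)$ parallel to $\Pi$, cut off in the normal direction. Both the integrated tilt and the mass away from $\Pi$ tend to zero. It follows that

$$\Big|\int N_i\operatorname{div}\xi\,dy\Big|\le o(1)\|\nabla\xi\|_\infty .$$

By the Hahn–Banach theorem, $\nabla N_i=\operatorname{div}A_i$ for matrix-valued measures $A_i$ whose mass tends to zero. Mollify $N_i$ and $A_i$ so slightly that $N_i$ changes by $o(1)$ in $L^1$ on a smaller disc. For a cutoff $\psi$ supported there,

$$\psi N_i=\Delta^{-1}\operatorname{div}\operatorname{div}(\psi A_i)+\Delta^{-1}\operatorname{div}(N_i\nabla\psi-A_i\nabla\psi).$$

The first term tends to zero in distributions. It also tends to zero in measure, by the weak $(1,1)$ Calderón–Zygmund inequality. The second term is the convolution of a fixed locally integrable kernel with an $L^1$-bounded sequence of fixed compact support. It is therefore precompact in $L^1_{loc}$, and its limit must be $\psi\vartheta$.

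So $N_i\to\vartheta$ in measure where $\psi=1$. The original $N_i$ are integer-valued, and hence $\vartheta$ is an integer. ∎

## 4. A Convergence Criterion

Both schemes produce labelings $l_0,l_1,\dots$ with a time step $h$. We put $l^h_t=l_{\lfloor t/h\rfloor}$, with area measure $\mu_t^h$ and indicators $\chi^h_\alpha$. We say that a scheme *converges* to $(l_t,\mu_t)$ if, for every $t\ge0$, $l_t^h\to l_t$ in $L^1$ and $\mu^h_t\to\mu_t$ weakly.

**Proposition 4.1.** *Let $h\to0$, with $l_0$ fixed and $P(l^h_t)\le P(l_0)$. Suppose there are fields $H^h$ and functions $q^h(t)$, with $\int_0^\infty q^h\,dt\le C$, such that the following hold.*

*(C1) $\int|H^h|^2d\mu^h_t\le q^h(t)$. For smooth $Y(x)$, the function $\delta l^h_t(Y)+\int H^h\cdot Y\,d\mu_t^h$ tends to zero in $L^1_{loc}[0,\infty)$.*

*(C2) If $t>0$ and $q^h(t)$ is bounded along a subsequence, then all varifold limits of $l_t^h$ along it are integral.*

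*(C3) For $M>0$ and $\psi\in C^1_c(\Omega\times[0,\infty))$ with $0\le\psi\le1$,*
$$\int\psi\,d|\partial_t\chi^h_\alpha|\le C/M+CM\iint\psi\,d\mu^h_t\,dt+o(1),$$
*where $C$ does not depend on $M$ or $\psi$.*

*(C4) For smooth $\varphi(x)\ge0$, smooth $Y(x)$ and $0\le t_1<t_2$,*
$$\mu^h_t(\varphi)\Big|_{t_1}^{t_2}\le\int_{t_1}^{t_2}\!\!\int\big(\varphi|Y|^2-2\varphi H^h\cdot Y+\nabla^\perp\varphi\cdot H^h\big)\,d\mu^h_t\,dt+o(1).$$

*Then a subsequence converges to a multi-phase Brakke flow starting from $l_0$.*

*Proof.* STEP I. We extract the limit. Taking $\psi=\psi(t)$ in (C3) and optimizing in $M$ gives $\limsup|l^h_t\ne l^h_s|\le C|t-s|^{1/2}$. Together with BV compactness at rational times, this gives a subsequence along which $l^h_t$ converges for all $t$.

We may also assume that $\mu^h_t$ converges at rational times. Condition (C4) with $Y=0$ gives

$$\mu^h_{t_2}(\varphi)-\mu^h_{t_1}(\varphi)\le C\sqrt{t_2-t_1}+o(1).$$

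So the limit measures have one-sided weak limits at every time, and these agree outside a countable set. Where they agree, $\mu_t^h$ converges. A further diagonal subsequence handles the remaining times. Property 1 follows by lower semicontinuity.

STEP II. We identify the curvature. By Fatou's lemma and (C2), for almost every $t$ the measure $\mu_t$ is the weight of an integral varifold $V_t$. A rectifiable varifold is determined by its weight. Hence $V_{l^h_t}\to V_t$ along every subsequence on which $q^h(t)$ is bounded. Since $|\{q^h>K\}|\le C/K$, we obtain $V_{l_t^h}\,dt\to V_t\,dt$.

By (C1), a subsequence of $H^hV_{l^h_t}\,dt$ converges to $HV_t\,dt$ for some square integrable $H$. Since $V_t$ is rectifiable, the tangent plane is a function of $(x,t)$, and so is $H$. Condition (C1) identifies $H$ as the mean curvature of $V_t$. This proves property 2.

STEP III. We pass to the limit in (C4). By Brakke's perpendicularity theorem [8, Chapter 5], the mean curvature of an integral varifold is normal almost everywhere. So $\nabla^\perp\varphi\cdot H=\nabla\varphi\cdot H$.

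Adding the limit inequalities over consecutive intervals allows $Y$ to be piecewise constant in time. Such fields are dense in $L^2(\lambda)$, where $\lambda=\mu_t\,dt$. Letting $Y\to H$ gives (4) for $\varphi$ independent of time. The general case follows by freezing $\varphi$ on short time intervals, since $\mu_t$ is weakly continuous outside a countable set.

STEP IV. We derive the transport equation from (4), following an idea of [18, 21]. By (C3), $\chi_\alpha$ is locally BV and $|\partial_t\chi_\alpha|(O)\le C\lambda(O)^{1/2}$ for open sets $O$. Also $|\nabla\chi_\alpha|\le\lambda$. So the space-time derivative $D\chi_\alpha$ is absolutely continuous with respect to $\lambda$.

By (4), the distribution $\varphi\mapsto\int(\partial_t\varphi+H\cdot\nabla\varphi)\,d\lambda$ on $\Omega\times(0,\infty)$ is nonnegative, and is therefore a Radon measure. Let $\{f=0\}$ be a piece of a $C^1$ hypersurface. Test with $\psi\,\theta\tanh(f/\theta)$, which tends uniformly to zero as $\theta\to0$. Dominated convergence gives

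$$\int_{\{f=0\}}\psi\,(\partial_tf+H\cdot\nabla f)\,d\lambda=0.$$

Thus $(H,1)$ is tangent to the hypersurface $\lambda$-almost everywhere on it. The measure $D\chi_\alpha$ is carried by countably many such hypersurfaces and is normal to them. This proves property 4. ∎

## 5. The Expansion Scheme

Fix a small $\varepsilon>0$, and put

$$m=d+1,\qquad h=\varepsilon^{2m+2},\qquad\langle X,Y\rangle_\varepsilon=\varepsilon\int_\Omega\big(X\cdot Y+\varepsilon^{2m}\nabla^mX:\nabla^mY\big)\,dx.$$

The labeling $l_{n+1}$ is obtained from $l_n$ as follows.

1. **Move.** Solve the linear problem: find $X_n\in W^{m,2}(\Omega;\mathbf R^d)$ such that
$$\int X_n\cdot Y\,d\mu_{l_n}+\langle X_n,Y\rangle_\varepsilon=-\delta l_n(Y)\quad\text{for all }Y\in W^{m,2}.\tag{10}$$
Put $l_n'=l_n\circ(\mathrm{id}+hX_n)^{-1}$.

2. **Expand.** Let $l_{n+1}$ minimize $P(l)+\varepsilon^{-1/2}|l\ne l_n'|$ among all expansions $l$ of $l'_n$. This means solving (2) for each label and keeping the best result.

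Since $W^{m,2}\subset C^1$, equation (10) has a unique solution. It is a Sobolev gradient, in the spirit of [22].

**Theorem 5.1.** *Let $l_0$ be any labeling. For small $\varepsilon$ the scheme is well defined. Every sequence $\varepsilon\to0$ has a subsequence along which the scheme converges to a multi-phase Brakke flow starting from $l_0$.*

*Proof.* STEP I. We estimate one step. Assume inductively that $P(l_n)\le P(l_0)$, and put

$$Q_n=\int|X_n|^2d\mu_{l_n}+\|X_n\|_\varepsilon^2=-\delta l_n(X_n).$$

The Sobolev inequality gives $\|X_n\|^2_{C^1}\le C\varepsilon^{-2m-1}Q_n$. Also $Q_n\le C\|X_n\|_{C^1}$. Hence

$$h\|X_n\|_{C^1}^2\le C\varepsilon Q_n,\qquad h\|X_n\|_{C^1}\le C\varepsilon.\tag{11}$$

So $\mathrm{id}+hX_n$ is a diffeomorphism, and (1) gives $P(l_n')\le P(l_n)-hQ_n/2$.

Put $G_n=P(l_n')-P(l_{n+1})$. Comparison with the trivial expansion gives $|l_{n+1}\ne l'_n|\le\sqrt\varepsilon\,G_n$. In particular $G_n\ge0$, which closes the induction, and

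$$\sum_n(hQ_n/2+G_n)\le P(l_0).$$

On $[nh,(n+1)h)$ we take $H^h=X_n$ and $q^h=Q_n+G_n/h$.

STEP II. We check (C1) and (C2). The first follows from (10), because $|\langle X_n,Y\rangle_\varepsilon|\le C\sqrt{\varepsilon Q_n}$ for fixed smooth $Y$.

For (C2), suppose that $Q_n+G_n/h$ is bounded. Since $\|\omega_\varepsilon*Y\|_\varepsilon\le C\|Y\|_\infty$, equation (10) implies (5) for $l_n$.

No expansion of $l'_n$ lowers the penalized energy by more than $G_n\le Ch$. The map $\mathrm{id}+hX_n$ takes expansions of $l_n$ to expansions of $l_n'$. By (11), it changes areas and volumes by factors $1+O(\sqrt h)$. Only competitors with energy at most $P(l_n)$ matter for stability, so $l_n$ is $(\sqrt\varepsilon/2,\,C\sqrt h)$-stable. As $\sqrt h=\varepsilon^{d+2}$, Theorem 3.1 applies.

STEP III. We check (C3). All expansions together change a volume of at most $\sqrt\varepsilon P(l_0)$. For the moves, integrating along $\mathrm{id}+sX_n$, $0\le s\le h$, and using (11) gives

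$$\int_{\{l_n'\ne l_n\}}\psi\,dx\le Ch\int|X_n|\big(\psi+C\varepsilon\|\psi\|_{C^1}\big)\,d\mu_{l_n}.$$

Now use $|X_n|\le|X_n|^2/M+M$ and sum over $n$.

STEP IV. We check (C4). We may assume that $0\le\varphi\le1$. The labeling that equals $l_n'$ on $\{\varphi>s\}$ and $l_{n+1}$ elsewhere is an expansion of $l'_n$, and its penalty is no larger than that of $l_{n+1}$. So its energy $P$ is at least $P(l_{n+1})$, and (3) gives

$$\mu_{l_{n+1}}(\varphi)\le\mu_{l_n'}(\varphi)+C\sqrt\varepsilon\,G_n.$$

For $i<m$ we have the interpolation inequality $\varepsilon^i\|\nabla^iX\|_2\le\|X\|_2+\varepsilon^m\|\nabla^mX\|_2$. Together with the Leibniz rule, it gives $\langle X,\varphi X\rangle_\varepsilon\ge-C\varepsilon\|X\|^2_\varepsilon$. Testing (10) with $\varphi X_n$ and using (1) and (11), we obtain

$$\mu_{l_n'}(\varphi)-\mu_{l_n}(\varphi)\le h\int\big(-\varphi|X_n|^2+\nabla^\perp\varphi\cdot X_n\big)\,d\mu_{l_n}+C\varepsilon hQ_n.$$

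Use $-|X_n|^2\le|Y|^2-2X_n\cdot Y$ and sum over $n$. The errors, including those from incomplete steps at $t_1$ and $t_2$, add up to $O(\sqrt\varepsilon)$. Proposition 4.1 completes the proof. ∎

## 6. Minimizing Movements

We now turn to the implicit scheme. Say that $\alpha$ is *present* at $x$ if $x\in\operatorname{spt}\chi_\alpha$. Let $\Gamma_l$ be the closed set of points where at least two labels are present. Outside $\Gamma_l$, the labeling is locally constant up to a null set.

Given the previous labeling $l^-$, define

$$\mathrm{sd}_\alpha=\operatorname{dist}(\cdot,\operatorname{spt}\chi^-_\alpha)-\operatorname{dist}(\cdot,\operatorname{spt}(1-\chi_\alpha^-)),\qquad g_\alpha=\tfrac12\big(\mathrm{sd}_\alpha-\min_\beta\mathrm{sd}_\beta\big).$$

The distance to the empty set is taken to be $\operatorname{diam}\Omega$. The next labeling $l$ is any minimizer of

$$E(l)=P(l)+D(l),\qquad D(l)=\frac1h\int g_{l(x)}(x)\,dx=\frac1{2h}\sum_\alpha\int_{S_\alpha\triangle S_\alpha^-}|\mathrm{sd}_\alpha|\,dx.\tag{12}$$

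Minimizers exist by compactness and lower semicontinuity. For $k=2$, this is the scheme of [3, 17].

**Theorem 6.1.** *Let $l_0$ be a labeling with $|\Gamma_{l_0}|=0$. For any choice of minimizers, every sequence $h\to0$ has a subsequence along which the scheme (12) converges to a multi-phase Brakke flow starting from $l_0$.*

We write $\mu=\mu_l$, $\mu^-=\mu_{l^-}$, $D=D(l)$ and $D_\varphi(l)=h^{-1}\int\varphi\,g_l\,dx$. Three facts follow from the definitions:

- $P(l)+D\le P(l^-)$.
- Each $g_\alpha$ and each difference $g_\alpha-g_\beta$ is 1-Lipschitz.
- $g_l\ge\operatorname{dist}(\cdot,\Gamma_{l^-})$ almost everywhere on $\{l\ne l^-\}$.

The Euler–Lagrange equation of (12) is

$$\delta l(Y)=-\int H\cdot Y\,d\mu,\qquad H=\frac{g_\alpha-g_\beta}{h}\,\nu_\alpha\quad\text{where }\alpha\text{ meets }\beta.\tag{13}$$

### 6.1. Estimates from Expansions

The next lemma extends the two-phase estimates of [17]. All competitors in its proof are expansions.

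**Lemma 6.2.** *For small $h$, a minimizer $l$ has the following properties.*

*(a) If $\alpha$ is present at $x$, then $g_\alpha(x)\le C\sqrt h$, and $|S_\alpha\cap B_\rho(x)|\ge c\rho^d$ for $\rho\le c\sqrt h$.*

*(b) $l$ is $(c\sqrt h,0)$-stable. For $x\in\Gamma_l$ and $\rho\le c\sqrt h$, we have $c\rho^{d-1}\le\mu(B_\rho(x))\le C\rho^{d-1}$.*

*(c) $\int|H|^2d\mu\le CD/h$.*

*Proof.* Let $A$ be a set of labels, one of which is present at $x$. Put $S_A=\bigcup_{\gamma\in A}S_\gamma$ and $v(\rho)=|S_A\cap B_\rho(x)|$. Suppose that $g_\beta-g_\gamma\le h\Lambda$ on $B_R(x)$ whenever $\gamma\in A$ and $\beta\notin A$ occur in this ball.

For $\rho<R$, unless $S_A$ fills $B_\rho$, expand over $S_A\cap B_\rho$ the label outside $A$ that has the largest contact with $S_A$ in $B_\rho$. Minimality gives $\operatorname{Per}(S_A;B_\rho)/k\le v'+\Lambda v$ for almost every $\rho$. The isoperimetric inequality then gives $cv^{1-1/d}\le(k+1)v'+k\Lambda v$. Hence

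$$v(\rho)\ge c\rho^d\qquad\text{for }\rho\le\min(R,c/\Lambda).\tag{14}$$

(a) Take $A=\{\gamma:g_\gamma(x)\ge g_\alpha(x)\}$, $R=c\sqrt h$ and $\Lambda=R/h$. Then $v(R)\ge cR^d$. Expanding a label $\beta$ with $g_\beta(x)=0$ over $B_R(x)$ gives

$$(g_\alpha(x)-R)\,v(R)\le ChR^{d-1}+CR^{d+1}.$$

So $g_\alpha(x)\le C\sqrt h$. With this bound for all labels, (14) applies to $A=\{\alpha\}$ and $\Lambda=C/\sqrt h$.

(b) Consider an α-expansion inside a ball of radius $8c\sqrt h$. If $\alpha$ is present in the doubled ball, then by (a) the data term grows by at most $C/\sqrt h$ per unit of changed volume. Otherwise, expand instead a label that is present, over the same set. This gives no more perimeter and changes no more volume. Stability follows. The area bounds follow from (a), the relative isoperimetric inequality and (7).

(c) Let $w=\max(g_\alpha,g_\beta)$ where $\alpha$ meets $\beta$, so that $h|H|\le w\le C\sqrt h$. Take a maximal disjoint family of balls of radius $c2^i$ centered on $\{2^i<w\le2^{i+1}\}$. By (a), we have $2^{i-1}\le g_l\le2^{i+2}$ on a fixed fraction of each ball. By (b),

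$$4^i\mu\{2^i<w\le2^{i+1}\}\le C\int_{\{2^{i-1}\le g_l\le2^{i+2}\}}g_l\,dx.$$

Summing over $i$ proves (c). ∎

From the second step on, $l^-$ is itself a minimizer, so the lemma applies to it as well. For $0<Mh\le c\sqrt h$ we then have, almost everywhere,

$$\mathbf 1_{\{l\ne l^-\}}(x)\le\frac{g_l(x)}{Mh}+C(Mh)^{1-d}\mu^-(B_{2Mh}(x)).\tag{15}$$

In particular, $|l\ne l^-|\le D/M+CMh$.

### 6.2. One Step Is Almost a Deformation

**Lemma 6.3.** *Consider a sequence of steps $(l^-,l)$, none of them a first step, with $h\to0$ and $D\le Kh$. For every $\theta>0$ there is an $M$ with the following property. For every $\gamma\in(0,1/8)$ and all small $h$, there is a smooth field $b$ such that*

$$|b|\le Mh,\qquad|\nabla b|\le\gamma,\qquad|l^b\ne l^-|\le\theta h,\qquad\int|b/h+H|\,d\mu\le\theta.$$

*Proof.* STEP I. We select good points. Apply Lemma 3.3(b) to $l$ and to $l^-$, with $s=h^{3/4}$. Let $e$ be the sum of the measures $|\nu_\alpha-n_\alpha||\nabla\chi_\alpha|$ over all labels and both labelings. Choose $\epsilon_h\to0$ with $e(\Omega)/\epsilon_h\to0$. Put $\tau=\mu+\mu^-$, and fix a large $N$.

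Call $x\in\Sigma_l\cup\Sigma_{l^-}$ *good* if $|\nu_\alpha-n_\alpha|\le\epsilon_h$ at $x$ for every class whose reduced boundary contains $x$, and if for all $\rho\le c\sqrt h$,

$$e(B_\rho(x))\le\epsilon_h\tau(B_\rho(x)),\qquad h^{-2}\int_{B_\rho(x)}g_l\,dy\le N\tau(B_\rho(x)).$$

By Chebyshev's inequality and the Besicovitch theorem, the other points have $\tau$-measure at most $CK/N+o(1)$.

STEP II. We blow up by the factor $1/h$ around any sequence of good points. By Lemma 3.2, both labelings converge along a subsequence, together with their perimeter measures. Call the limits $l_\infty$ and $l_\infty^-$. By Lemma 6.2(a), the supports of the classes converge locally in the Hausdorff sense, and at least one of the two limits is nonconstant.

Since $h|\nabla n_\alpha|\to0$, every limit class has constant normal. So each limit is either constant or a pair of complementary half-spaces.

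The rescaled costs $g_\alpha/h$ converge locally uniformly to limits $g^\infty_\alpha$, which equal $+\infty$ for labels absent from $l^-_\infty$. Fatou's lemma gives

$$\int_{B_R}g^\infty_{l_\infty}\,dy\le CNR^{d-1}\qquad\text{for all }R.\tag{16}$$

So $l_\infty$ uses only labels of $l_\infty^-$, and $l_\infty^-$ cannot be constant. Say it equals $\alpha$ on $\{y\cdot\nu<p\}$ and $\beta$ elsewhere. Then $g^\infty_\alpha=(y\cdot\nu-p)_+$ and $g^\infty_\beta=(p-y\cdot\nu)_+$.

By (16), $l_\infty$ equals $\alpha$ on a half-space $\{y\cdot\nu<p'\}$ with the same normal, and $\beta$ elsewhere. Any other choice would make the integral grow like $R^{d+1}$. Moreover $|p'-p|\le M-1$, where $M=C\sqrt N$.

By (13), $|H|\le M$ on each bounded set for small $h$. The rescaled measures $H\mu$ converge to $(p'-p)\nu\,\mu_{l_\infty}$. If the centers lie on $\Sigma_l$, the value of $H$ at the center converges to $(p'-p)\nu$.

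STEP III. We construct $b$. Let $\kappa\ge0$ be a smooth, compactly supported radial function whose integral is at least 1 over every hyperplane within distance $1/2$ of the origin. Put $\kappa_R(x)=(Rh)^{1-d}\kappa(x/(Rh))$. Let $\Theta$ be smooth, with $\Theta(u)\ge\max(u,1/4)$ and $\Theta(u)=u$ for $u\ge1/2$. Define

$$b=-h\,\frac{\kappa_R*(H\mathbf 1_{\{|H|\le M\}}\mu)}{\Theta(\kappa_R*\mu)}.$$

Then $|b|\le Mh$. By (7) we have $|\nabla b|\le CM/R$, and we fix $R\ge10M$ so large that this is at most $\gamma$. The Cauchy–Schwarz inequality, (7) and Lemma 6.2(c) give $\int|b/h|^2d\mu\le CK$.

In each blow-up from Step II, $b/h$ converges locally uniformly. Within distance $R/2$ of the interface of $l_\infty$, its limit is $-(p'-p)\nu$. So the blow-ups of $l^b$ converge to $l_\infty^-$. The good centers were arbitrary. Therefore, uniformly over good points $x$,

$$|\{l^b\ne l^-\}\cap B_{2Mh}(x)|=o(h^d),$$

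and $b(x)/h+H(x)=o(1)$ if $x\in\Sigma_l$. Applying the Cauchy–Schwarz inequality on the remaining points gives

$$\int|b/h+H|\,d\mu\le CK/\sqrt N+o(1).$$

Finally, the set $\{g_l>Mh\}$ has volume at most $Kh/M$. Almost every other point of $\{l^b\ne l^-\}$ lies within distance $Mh$ of $\Gamma_l\cup\Gamma_{l^-}$. By Lemma 6.2(b) and Fubini's theorem,

$$\begin{aligned}|l^b\ne l^-|&\le\frac{Kh}M+C(Mh)^{1-d}\int|\{l^b\ne l^-\}\cap B_{2Mh}(x)|\,d\tau(x)\\&\le\Big(\frac KM+\frac{CMK}N+o(1)\Big)h.\end{aligned}$$

Since $M=C\sqrt N$, a large $N$ proves the lemma. ∎

### 6.3. A Sharper Gluing Formula

Gluing $l$ to $l^-$ by (3) creates new interface of area comparable to $h$. This is as large as the terms we wish to identify. We avoid the loss by bending $l$ near each level set of $\varphi$ before gluing.

**Lemma 6.4.** *Fix a smooth $\varphi$ with $0\le\varphi\le1/2$, numbers $A\ge1$ and $\gamma\le1/4$, and $L\ge C_0A$, where $C_0$ is large depending on $\varphi$. Let $l$ minimize (12), let $l'$ be any labeling, and let $a$ be a smooth field with $|a|\le Ah$ and $|\nabla a|\le\gamma$. Then, as $h\to0$,*

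$$\begin{aligned}\mu(\varphi)+D_\varphi(l)+\int\nabla^\perp\varphi\cdot a\,d\mu\le{}&\mu_{l'}(\varphi)+D_\varphi(l')+C|l'\ne l^a|\\&+C(L\gamma+A^2/L)h+o(h).\end{aligned}$$

*Proof.* Let $\zeta$ be a smooth cutoff that equals 1 on $(-\infty,1]$ and 0 on $[2,\infty)$. For $0<s<1$, put

$$\psi_s(x)=\zeta\Big(\frac{s-\varphi(x)}{Lh}\Big).$$

Then $|\nabla(\psi_sa)|\le\gamma+CA/L<1/2$. Let $l_s$ equal $l'$ on $\{\varphi>s\}$ and $l^{\psi_sa}$ elsewhere. We average the inequality $E(l)\le E(l_s)$ over $s$.

The region $\{\varphi>s\}$ contributes $\mu_{l'}(\varphi)+D_\varphi(l')$. Near $\{\varphi=s\}$ we have $l^{\psi_sa}=l^a$. As in (3), the new interface therefore contributes at most $C|l'\ne l^a|$.

Next consider the area in $\{\varphi<s\}$. A point $x\in\Sigma_l$ is mapped into this region exactly when $s>s_0:=\varphi(x+a(x))$. Its tangential Jacobian equals 1 for $s>\varphi(x)+2Lh$. For the other values of $s$ it equals

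$$1+a\cdot\nabla_\Sigma\psi_s+O(\gamma+A^2/L^2).$$

Since $\nabla\psi_s=-\partial_s\psi_s\nabla\varphi$ and $\psi_{s_0}(x)=1$, we have $\int_{s_0}^1\nabla_\Sigma\psi_s\,ds=\nabla_\Sigma\varphi$. The integral of the Jacobian over $(s_0,1)$ is thus

$$1-\varphi(x+a)+a\cdot\nabla_\Sigma\varphi+O\big((L\gamma+A^2/L)h\big).$$

The first three terms equal $1-\varphi-\nabla^\perp\varphi\cdot a+O(A^2h^2)$.

It remains to treat the data term in $\{\varphi<s\}$. There $l_s$ differs from $l$ only at points within distance $Ah$ of $\Gamma_l$, and each such point is affected only when $s-\varphi\le3Lh$. By Lemma 6.2, these points have volume at most $CAh$, and the costs involved are $O(\sqrt h)$. So the averaged data term is $D_{1-\varphi}(l)+O(ALh^{3/2})$. Adding the contributions proves the lemma. ∎

### 6.4. Proof of Theorem 6.1

STEP I. We check (C1)–(C3). On $[nh,(n+1)h)$, $n\ge1$, let $H^h$ be the field (13) of $l_n$. Let $q^h=CD_n/h$, where $D_n$ is the dissipation in the step that produces $l_n$. Set both to zero on $[0,h)$. We have $\sum_n D_n\le P(l_0)$.

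Condition (C1) follows from (13) and Lemma 6.2(c). Condition (C2) follows from Allard's compactness theorem for integral varifolds with bounded mass and first variation [1].

In the first step, $\int g_{l_1}dx\le hP(l_0)$ and $|\Gamma_{l_0}|=0$, so $l_1\to l_0$ in $L^1$. Since $P(l_1)\le P(l_0)$, also $\mu_{l_1}\to\mu_{l_0}$. The first step can therefore be ignored in (C3) and (C4). Summing (15) over the other steps gives (C3).

STEP II. We estimate the dissipation. Fix smooth $\varphi$ and $Y$; by scaling we may assume $0\le\varphi\le1/2$. Let $\Phi_s$ be the flow of $Y$. For $\ell=l$ or $\ell=l^-$, put

$$f(s)=hD_\varphi(\ell\circ\Phi_s^{-1})\ge0.$$

Its derivative is

$$f'(s)=\int_{\Sigma_\ell}\big(\varphi\,(g_\alpha-g_\beta)\big)\circ\Phi_s\ \det\nabla\Phi_s\ \,Y\cdot\nu_\alpha\,d\mu_\ell.$$

The difference $g_\alpha-g_\beta$ is 1-Lipschitz, and it is $O(\sqrt h)$ on $\Sigma_\ell$. Hence

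$$f(\pm h)\le f(0)\pm hf'(0)+\frac{h^2}2\int\varphi|Y|^2d\mu_\ell+O(h^{5/2}).$$

For $\ell=l^-$ we have $f(0)=f'(0)=0$. So $l'=l^-\circ\Phi_h^{-1}$ satisfies

$$D_\varphi(l')\le\frac h2\int\varphi|Y|^2d\mu^-+o(h).\tag{17}$$

For $\ell=l$, (13) gives $f'(0)=-h\,\delta l(\varphi Y)$. Since $f(-h)\ge0$,

$$-D_\varphi(l)\le h\,\delta l(\varphi Y)+\frac h2\int\varphi|Y|^2d\mu+o(h).\tag{18}$$

STEP III. We prove (C4). Define two functionals, both bounded by $CP(\ell)$:

$$\begin{aligned}\mathcal B(\ell)&=\delta\ell(2\varphi Y-\nabla\varphi)+\int\varphi|Y|^2d\mu_\ell,\\ \mathcal K(\ell)&=\delta\ell(\varphi Y)+\int\big(\tfrac12\varphi|Y|^2+\nabla^\perp\varphi\cdot Y\big)\,d\mu_\ell.\end{aligned}$$

We claim that, uniformly over all steps after the first,

$$\mu(\varphi)-\mu^-(\varphi)\le h\big(\mathcal B(l)+\mathcal K(l^-)-\mathcal K(l)\big)+o(h+D).\tag{19}$$

It suffices to prove this along sequences of steps for which $D/h$ either tends to infinity or stays bounded.

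Suppose that $D/h\to\infty$. Minimality, (3) and (15) give, for every fixed $M$,

$$\mu(\varphi)-\mu^-(\varphi)\le C|l\ne l^-|\le CD/M+CMh.$$

Since $M$ is arbitrary and $h=o(D)$, this proves (19).

Suppose that $D/h$ is bounded. Take $b$ from Lemma 6.3, and define $a$ by $\mathrm{id}+a=\Phi_h\circ(\mathrm{id}+b)$. Then $a=b+hY+O(h^2)$. For small $h$ we have

$$|a|\le(M+\|Y\|_\infty)h,\qquad|\nabla a|\le2\gamma,\qquad|l^a\ne l'|\le2\theta h.$$

Apply Lemma 6.4 with $L=\gamma^{-1/2}$. Let first $h$, then $\gamma$, and then $\theta$ tend to zero. The result is

$$\mu(\varphi)\le\mu_{l'}(\varphi)+D_\varphi(l')-D_\varphi(l)+h\int\nabla^\perp\varphi\cdot(H-Y)\,d\mu+o(h).$$

By (1) and (17),

$$\mu_{l'}(\varphi)+D_\varphi(l')\le\mu^-(\varphi)+h\mathcal K(l^-)+o(h).$$

The field $H$ is normal, so $\int\nabla^\perp\varphi\cdot H\,d\mu=-\delta l(\nabla\varphi)$. By (18), the remaining terms are then at most $h(\mathcal B(l)-\mathcal K(l))+o(h)$. This proves (19).

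Now sum (19) over the steps between $t_1$ and $t_2$. The terms with $\mathcal K$ telescope to $O(h)$, and the errors add up to $o(1)$. By (13), $\mathcal B(l)$ is the inner integral in (C4). So (C4) holds, and Proposition 4.1 completes the proof. ∎

## 7. Implementation and Scope

To reach time $T$, the scheme of Section 5 solves $\lceil T\varepsilon^{-2d-4}\rceil$ linear problems and $k$ times as many continuous cuts. It needs no inner iteration and no rules for junctions or topological changes. The exponent was chosen to keep the proof short. We have not analyzed a spatial discretization, we prove no convergence rate, and we report no experiments.

**Remark.** (a) We do not prove that $\mu_t=\mu_{l_t}$. The limit may contain sheets of higher multiplicity. The theorems show that Brakke's inequality and the transport equation hold even then.

(b) A constant anisotropy matrix $A$, in the sense of [19], reduces to our setting by a linear change of variables. Variable matrix fields and label-dependent surface tensions are not treated here.

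## References

[1] W. K. Allard. On the first variation of a varifold. *Ann. of Math.* 95, 1972.

[2] W. K. Allard. An integrality theorem and a regularity theorem for surfaces whose first variation with respect to a parametric elliptic integrand is controlled. *Proc. Sympos. Pure Math.* 44, 1986.

[3] F. Almgren, J. E. Taylor, and L. Wang. Curvature-driven flows: a variational approach. *SIAM J. Control Optim.* 31, 1993.

[4] L. Ambrosio, N. Fusco, and D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford University Press, 2000.

[5] G. Bellettini and S. Yu. Kholmatov. Minimizing movements for mean curvature flow of partitions. *SIAM J. Math. Anal.* 50, 2018. arXiv:1702.01322.

[6] Y. Boykov, O. Veksler, and R. Zabih. Fast approximate energy minimization via graph cuts. *IEEE Trans. Pattern Anal. Mach. Intell.* 23, 2001.

[7] Y. Boykov, V. Kolmogorov, D. Cremers, and A. Delong. An integral solution to surface evolution PDEs via geo-cuts. *ECCV*, 2006.

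[8] K. Brakke. *The Motion of a Surface by Its Mean Curvature*. Princeton University Press, 1978.

[9] D. G. Caraballo. *A Variational Scheme for the Evolution of Polycrystals by Curvature*. PhD thesis, Princeton University, 1997.

[10] A. Chambolle. An algorithm for mean curvature motion. *Interfaces Free Bound.* 6, 2004.

[11] G. De Philippis and T. Laux. Implicit time discretization for the mean curvature flow of mean convex sets. *Ann. Sc. Norm. Super. Pisa* 21, 2020.

[12] T. Ilmanen. Convergence of the Allen–Cahn equation to Brakke's motion by mean curvature. *J. Differential Geom.* 38, 1993.

[13] L. Kim and Y. Tonegawa. On the mean curvature flow of grain boundaries. *Ann. Inst. Fourier* 67, 2017.

[14] T. Laux and F. Otto. Convergence of the thresholding scheme for multi-phase mean-curvature flow. *Calc. Var. PDE* 55, 2016. arXiv:1602.05857.

[15] T. Laux and A. Poiatti. De Giorgi varifold solutions to mean curvature flow: a minimizing movements approach. Preprint (cited from memory).

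[16] T. Laux and T. M. Simon. Convergence of the Allen–Cahn equation to multiphase mean curvature flow. *Comm. Pure Appl. Math.* 71, 2018.

[17] S. Luckhaus and T. Sturzenhecker. Implicit time discretization for the mean curvature flow equation. *Calc. Var. PDE* 3, 1995.

[18] L. Mugnai and M. Röger. The Allen–Cahn action functional in higher dimensions. *Interfaces Free Bound.* 10, 2008.

[19] C. Olsson, M. Byröd, N. C. Overgaard, and F. Kahl. Extending continuous cuts: anisotropic metrics and expansion moves. *ICCV*, 2009.

[20] L. Simon. *Lectures on Geometric Measure Theory*. Australian National University, 1983.

[21] S. Stuvard and Y. Tonegawa. On the existence of canonical multi-phase Brakke flows. *Adv. Calc. Var.* 17, 2024.

[22] G. Sundaramoorthi, A. Yezzi, and A. Mennucci. Sobolev active contours. *Int. J. Comput. Vision* 73, 2007.
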